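# Subexponential-Time Approximate Rank Reduction Below the Square-Root Bound for Separable Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a separable semidefinite program (SDP) with $M$ coupling constraints, such as the relaxation of a downlink beamforming problem. Classical rank reduction guarantees ranks of order $\sqrt M$, while general algorithms for smaller ranks take time exponential in $M$. We show that, at inverse-polynomial accuracy, every rank $M^\alpha$ with $\alpha>0$ can be reached in subexponential time whenever a rank-one solution exists. Suppose that the data are normalized, the total trace is at most one, and the number of blocks, their order, and $1/\delta$ are polynomial in $M$. For $r$ between a constant multiple of $\log^3M$ and $M$, a randomized algorithm then finds blocks of rank at most $r+1$ that violate no constraint by more than $\delta$. It uses $\exp(O((M/r)\log^5M))$ real arithmetic operations in expectation. Each block may also carry a small multiple of $r/\log^3M$ individual constraints, and these do not enter the exponent. The algorithm is a branch-and-bound procedure. We also give systems with no approximate solution of rank $r$, for $r$ up to a small multiple of $\sqrt M$, on which branch and bound with convex cells needs $\exp(\Omega(M/r^{3/2}))$ cells to exclude rank one.**

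***Index Terms*—Branch and bound, downlink beamforming, individual shaping constraints, rank reduction, separable semidefinite program, subexponential algorithm.**

## I. Introduction

Many transmit beamforming designs are quadratically constrained quadratic programs (QCQPs) with one vector per user. Semidefinite relaxation replaces each vector by a covariance matrix, whose rank is the number of beams assigned to that user. A rank-one solution solves the original problem, and solutions of higher rank are used in multibeam schemes [1], [2]. The question is therefore how small a rank can be computed.

Huang and Palomar [3] proved that a solvable complex separable SDP with $M$ constraints has a solution with $\sum_l\operatorname{rank}^2(X_l)\le M$, and they gave an efficient procedure for finding it. This is the separable counterpart of the bound of Barvinok [4] and Pataki [5]. They also showed that certain individual constraints need not be counted, and deduced that the relaxation is exact when there are very few constraints besides the users' quality-of-service requirements. For recent exactness results, see [6].

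Outside such classes, the rank guarantee remains of order $\sqrt M$, even if a rank-one solution is known to exist. Local search on low-rank factors has spurious second-order critical points below this threshold, under the same promise [7]. Gaussian sampling [8] gives rank $O(\delta^{-2}\log M)$ at accuracy $\delta$, which is no improvement once $\delta\le M^{-1/4}$. Algebraic methods [9]–[11] find the rank-one solution, but their running time has an exponent at least linear in $M$. Barak, Kothari, and Steurer [12] find a rank-one matrix near a given subspace in time exponential in roughly the square root of the matrix order. Their exponent grows polynomially with the inverse accuracy, however, so it does not cover the accuracies considered here. Hardness results for problems with a low-rank promise are given in [13]–[15].

To our knowledge, no general $2^{o(M)}$-time algorithm was known for any rank $M^\alpha$ with $\alpha<1/2$ at arbitrary inverse-polynomial accuracy. This paper gives one for every $\alpha>0$. The contributions are i) a tradeoff between rank and time, with exponent $M/r$ up to logarithmic factors, for approximately solving trace-bounded separable SDPs that have a rank-one solution; ii) the corresponding guarantee for downlink beamforming with any number of soft-shaping constraints; and iii) an unconditional lower bound, with exponent $M/r^{3/2}$, for branch and bound with convex cells.

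Several ideas in the proof have precedents. Fixing variables until a potential stops decreasing is the principle of correlation rounding [16]. Our weights are a matrix version of Lewis weights [17], and our determinant is related to Vaidya's volumetric barrier [18]. Barvinok and Rudelson [19] used the norm of the sum of squares of the constraint matrices as a criterion for solvability of quadratic equations. The main new step is a concave potential whose range depends on the matrix order only logarithmically. Whenever our rounding condition fails, the weights can be improved, or fixing one linear form lowers this potential by nearly $r$.

Section II formulates the problem and states the main theorem. Section III rounds a solution whose covariance is well spread, and Section IV finds such a solution by branching. Section V gives the lower bound, and Section VI concludes.

*Notation:* We write $A\bullet B=\operatorname{tr}(AB)$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The Euclidean norm of a vector is $|\cdot|$. Logarithms are natural unless indicated, and implied constants in the theorems and proofs are absolute.

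## II. Motivation and Contribution: Beamforming Beyond the Square-Root Bound

### A. The Downlink Beamforming Problem

In the model of [3], each of $L$ users is served by a beamformer $w_l\in\mathbb C^K$. Put $X_l=w_lw_l^H$. A design with power budget $P$ must satisfy

$$
\text{(OBP)}\quad
\begin{cases}
\sum_l\operatorname{tr}X_l\le P,\\
R_{mm}\bullet X_m-\gamma_m\sum_{l\ne m}R_{ml}\bullet X_l\ge\gamma_m\sigma_m^2,& m=1,\dots,L,\\
\sum_lT_{ml}\bullet X_l\le t_m,& m=1,\dots,k,\\
B_{lj}\bullet X_l\ \trianglerighteq_{lj}\ 0,& l\le L,\ j\le d.
\end{cases}
$$

The second line imposes signal-to-interference-plus-noise ratio (SINR) targets $\gamma_m$, with channel correlation matrices $R_{ml}$ and noise powers $\sigma_m^2$. The third line contains the soft-shaping interference constraints, and the fourth contains the individual shaping constraints. Each $\trianglerighteq$ is one of $\le,=,\ge$.

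### B. Formulation of the Separable Problem

We study the more general system

$$
\text{(P)}\quad
\begin{cases}
\sum_{l}A_{ml}\bullet X_l\ \trianglerighteq_m\ b_m,& m=1,\dots,M,\\
B_{lj}\bullet X_l\ \trianglerighteq_{lj}\ \beta_{lj},& l\le L,\ j\le d,\\
X_l\succeq0,& l\le L,
\end{cases}
$$

with real symmetric or complex Hermitian blocks of order $K$. Throughout, (P) is *normalized*: all data matrices have spectral norm at most one, all right-hand sides lie in $[-1,1]$, and the first constraint is $\sum_l\operatorname{tr}X_l\le1$ or $\sum_l\operatorname{tr}X_l=1$.

A *$\delta$-solution* is a tuple of positive semidefinite matrices that violates each constraint by at most $\delta$. We count real arithmetic operations, treating elementary functions, eigendecompositions, and Gaussian samples as exact.

### C. Main Result

*Theorem 2.1:* There is an absolute constant $C$ with the following property. Let (P) be normalized, let $0<\delta\le1/2$, and let $\rho\le K$ and $r$ be positive integers. Put

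$$n=LKMr/\delta,\qquad \ell=\log n,$$

and suppose that

$$r\ge C(d+1)\ell^3.\tag{1}$$

Then Algorithm 2 either returns a $\delta$-solution with $\operatorname{rank}X_l\le\rho+r$ for all $l$, or correctly reports that (P) has no solution with all ranks at most $\rho$. Its expected number of operations is

$$n^{O(\rho(1+M\ell^4/r))}.\tag{2}$$

*Proof:* See Section IV-B. ∎

For example, let $\rho=1$, let $d$ be fixed, and let $L,K,1/\delta$ be polynomial in $M$. If a rank-one solution exists, then rank $M^{\alpha}$ is reached in $\exp(M^{1-\alpha+o(1)})$ operations for every fixed $0<\alpha\le1/2$. The $Ld$ individual constraints may far outnumber the coupling constraints, yet only the latter are counted in $M$.

A normalized linear objective can be added as one more constraint. Trying thresholds on a grid of spacing $\delta$ gives a $\delta$-solution whose objective exceeds the optimum over ranks at most $\rho$ by no more than $2\delta$.

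### D. Conventions

It suffices to treat real data. Indeed, a Hermitian form in $x$ is a real quadratic form in $(\operatorname{Re}x,\operatorname{Im}x)$ with the same spectral norm. Applying this correspondence to rank-one summands transfers solutions in both directions without increasing rank.

Let $\mathbb S$ be the resulting space of real symmetric block-diagonal matrices, of total order $N\le2LK$. Write $\mathcal A:\mathbb S\to\mathbb R^M$ for the coupling map, and put

$$\mathcal N=\{\Delta\in\mathbb S:\ B_{lj}\bullet\Delta_l=0\text{ for all }l,j\}.$$

We use the parameters

$$
s=\frac{r}{C_1\ell^3},\quad \varepsilon=n^{-8},\quad \tau=\frac{\varepsilon}{10},\quad \omega=n^{11},\quad \eta=\frac1{2\omega},\quad \Lambda=\frac{3\omega}{\eta}.
$$

The absolute constant $C_1$ is fixed in Section III-B, and $C$ is then taken sufficiently large. By (1), we have $s\ge d+1$, the number $n$ exceeds any prescribed constant, and $M,N\le 2n/(C\ell^3)$.

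## III. Rank-Constrained Solution From a Balanced Covariance

We shall write a relaxed solution as a low-rank part plus a covariance $\Sigma$. Replacing $\Sigma$ by a sample covariance disturbs the constraints. This section gives a condition under which the disturbance can be absorbed by a small relative change of the covariance.

### A. A Weighted Gram Matrix

For positive definite $S,W\in\mathbb S$, define an inner product on $\mathbb S$ by

$$\langle\Delta,\Delta'\rangle=\operatorname{tr}(\Delta S^{-1}\Delta'W).$$

Define the $M\times M$ matrix $G=G(S,W)$ and the function $f$ by

$$
c^TGc=\max_{\Delta\in\mathcal N}\{2c^T\mathcal A(\Delta)-\langle\Delta,\Delta\rangle\},\qquad f(S,W)=\log\det(I+G/\varepsilon).\tag{3}
$$

The maximizer $\Delta(c)$ is linear in $c$ and satisfies

$$
\langle\Delta(c),E\rangle=c^T\mathcal A(E)\quad(E\in\mathcal N),\qquad \mathcal A(\Delta(c))=Gc.\tag{4}
$$

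Choose a basis $c_1,\dots,c_M$ that is orthonormal with respect to $G+\varepsilon I$, and set $\Delta_i=\Delta(c_i)$.

Now let $\Sigma,W\in\mathbb S$ satisfy $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le1$, and $W\succeq I$. From here on, $S=\Sigma+\varepsilon I$. We call $(\Sigma,W)$ *balanced* if

$$\lambda_{\max}(W\Sigma)\le6s\tag{5}$$

and

$$\sum_{i=1}^M\Delta_iS^{-1}\Delta_i\preceq2S.\tag{6}$$

Condition (5) will control the sampling error, and (6) will control the size of its correction.

*Lemma 3.1:*

a) The function $f$ is concave and nondecreasing in $S$, and convex in $W$.

b) For $\Sigma,W$ as above, $0\le f(S,W)\le10M\ell$.

c) If (6) fails, there is $W'\in\mathbb S$ with $W\preceq W'\preceq2W$ and

$$f(S,W')+W'\bullet S<f(S,W)+W\bullet S-\varepsilon/6.$$

*Proof:* See Appendix A. ∎

### B. Rank Reduction Procedure

*Lemma 3.2:* Given a balanced pair, one can compute in $n^{O(1)}$ operations a linear map

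$$\mathcal C(Z)=\sum_i(H_i\bullet Z)D_i$$

with at most $n$ terms and $H_i,D_i\in\mathbb S$, such that

$$
\Big\|\sum_ia_iH_i\Big\|_F^2\le O(s)|a|^2\ \text{ for all }a,\qquad \sum_iH_i^2\preceq O(s^2)I,\qquad \sum_iD_i^2\preceq3I.\tag{7}
$$

Moreover, for every $Z\in\mathbb S$, the values of each constraint functional of (P) at $S^{1/2}ZS^{1/2}$ and at $S^{1/2}\mathcal C(Z)S^{1/2}$ differ by at most $n^{-3}\|Z\|_F$.

*Proof:* See Appendix B. ∎

The error of a low-rank sample covariance can have large spectral norm. Its image under $\mathcal C$ has almost the same effect on the constraints, and the next lemma shows that this image is small.

*Lemma 3.3:* Let $\Xi\in\mathbb S$ satisfy $0\preceq\Xi\preceq2I$, and let $s\le q\le n$. Draw $g_1,\dots,g_q$ independently from the centered Gaussian law with covariance $\Xi$. Let $Y$ be the block-diagonal part of $q^{-1}\sum_jg_jg_j^T$. Then

$$\mathbb E\|\mathcal C(\Xi-Y)\|=O\big(\ell\sqrt{s/q}\big).$$

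*Proof:* See Appendix C. ∎

Fix $C_2\ge1$ so that this expectation is at most $1/8$ for $q=\lceil C_2s\ell^2\rceil$, and take $C_1=4C_2$. Put $J=\lceil\log_2(12/\delta)\rceil$. Then $J\le2\ell$ and $Jq\le r$.

---

**Algorithm 1:** Rank reduction for a balanced pair

**Input:** matrices $V_l$ with $\rho$ columns, and a balanced pair $(\Sigma,W)$.

**Output:** a matrix in $\mathbb S$ whose blocks have rank at most $\rho+r$.

1. Compute $\mathcal C$ and set $Z_0=0$.
2. For $j=1,\dots,J$:
   - set $\Xi_j=I+2Z_{j-1}$;
   - draw $Y_j$ as in Lemma 3.3 with covariance $\Xi_j$, repeating until $\|\mathcal C(\Xi_j-Y_j)\|\le1/2$ and $\operatorname{tr}Y_j\le8N$;
   - set $Z_j=\mathcal C(\Xi_j-Y_j)$.
3. Return $\bigoplus_lV_lV_l^T+S^{1/2}\big(\sum_{j=1}^J2^{-j}Y_j\big)S^{1/2}$.

---

*Proposition 3.4:* Suppose that $(\Sigma,W)$ is balanced and that $\bigoplus_lV_lV_l^T+\Sigma$ is an $\eta$-solution of (P). Then Algorithm 1 returns a $\delta$-solution with all ranks at most $\rho+r$, in $n^{O(1)}$ expected operations.

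*Proof:* See Appendix D. ∎

## IV. Rank-Constrained Solution of the General Separable SDP

### A. Branching Procedure

Let $\mathcal D$ be the compact convex set of points $z=(V_1,\dots,V_L,X)$, where each $V_l$ has $\rho$ columns, $X\in\mathbb S$, and

$$X_l\succeq V_lV_l^T\ \text{ for all }l,\qquad\operatorname{tr}X\le1.$$

The covariance of $z$ is $\Sigma(z)=\bigoplus_l(X_l-V_lV_l^T)$. It is a concave function of $z$ in the semidefinite order.

A *guess* consists of a block $l$, a unit vector $v$ in that block, and a vector $a\in\mathbb R^\rho$. It asserts that $|V_l^Tv-a|^2\le\eta$, and we impose it through the linear constraint

$$v^TX_lv-2a^TV_l^Tv+|a|^2\le\eta.\tag{8}$$

The left side of (8) equals $v^T\Sigma(z)v+|V_l^Tv-a|^2$. Thus a guess almost eliminates the covariance in the direction $v$. We take $a$ from a fixed grid of $n^{O(\rho)}$ points that comes within $\sqrt\eta$ of every point of the unit ball.

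A *node* consists of a list of guesses and a weight $W_0\in\mathbb S$ with $W_0\succeq I$ and $\operatorname{tr}W_0\le\omega$. Let $\nu(z)\ge0$ be the largest violation at $z$ of the constraints of (P) and of the node's constraints (8). For $z\in\mathcal D$ and

$$W\in\mathcal W=\{W\in\mathbb S:\ W\succeq W_0,\ \operatorname{tr}W\le\omega\},$$

define, with $\Sigma=\Sigma(z)$,

$$
\Psi(z,W)=f(S,W)+s\log\det\Big(I+\frac{W_0\Sigma}{s}\Big)+(W-W_0)\bullet\Sigma+\varepsilon\operatorname{tr}W-\Lambda\nu(z).\tag{9}
$$

By Lemma 3.1, $\Psi$ is concave in $z$ and convex in $W$. Its first four terms are nonnegative, and their sum is at most $10M\ell+W\bullet S\le2\omega$. Consequently,

$$
\nu(z)=0\ \Rightarrow\ \Psi(z,W)\ge0,\qquad \Psi(z,W)\ge-1\ \Rightarrow\ \nu(z)\le\eta.\tag{10}
$$

A pair $(z,W)$ is a *$\tau$-saddle point* if

$$
\Psi(z',W)-\tau\le\Psi(z,W)\le\Psi(z,W')+\tau\qquad(z'\in\mathcal D,\ W'\in\mathcal W).\tag{11}
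$$

---

**Algorithm 2:** Rank-constrained solution procedure for (P)

**Input:** a normalized system (P) and $\rho,r,\delta$ satisfying (1).

**Output:** a $\delta$-solution with ranks at most $\rho+r$, or a report that ranks at most $\rho$ are infeasible.

Start with the node that has no guesses and weight $I$. While an unprocessed node remains, compute a $\tau$-saddle point $(z,W)$ for it, put $\Sigma=\Sigma(z)$, and perform the first applicable step.

1. **Prune.** If $\Psi(z,W)<-1/2$, discard the node.
2. **Branch.** If $\lambda_{\max}(W_0\Sigma)>3s$, find a unit vector $v$ in one block $l$ with $v^T\Sigma v>3s\,v^TW_0^{-1}v$. For every grid point $a$, create a child with weight $W$ and the additional guess $(l,v,a)$.
3. **Reweight.** If $\lambda_{\max}(W\Sigma)>6s$, create one child with weight $W$ and the same guesses.
4. **Round.** Apply Algorithm 1 to $(V_l)$ and $(\Sigma,W)$, and stop.

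If no node remains, report that there is no solution with all ranks at most $\rho$.

---

The *potential* of a node is

$$p=\max_{z\in\mathcal D}\Psi(z,W_0).$$

At the root it is $O(M\ell)$. The next lemma shows that each guess uses up an amount proportional to $s$.

*Lemma 4.1:* Let a node have potential $p$, and let $p'$ denote the potential of any one of its children.

a) If $p<-1$, the node is pruned.

b) After reweighting, $p'\le p+2\tau$ and $\det W\ge2\det W_0$.

c) After branching, either $p'<-1$ or $p'\le p+3\tau-s/9$.

*Proof:* See Appendix E. ∎

*Lemma 4.2:* Every path from the root has fewer than $n$ nodes and $O(1+M\ell/s)$ branching steps. Every computed weight satisfies $\operatorname{tr}W\le\omega/2$.

*Proof:* See Appendix F. ∎

### B. Proof of Theorem 2.1

Suppose that the algorithm reaches Step 4. Since the node was not pruned, (10) shows that $X$ is an $\eta$-solution. Since it was not reweighted, (5) holds. As a function of $W$, the expression (9) equals $f(S,W)+W\bullet S$ plus a constant. If (6) failed, the matrix $W'$ of Lemma 3.1c) would belong to $\mathcal W$ by Lemma 4.2, and it would contradict (11) because $\tau<\varepsilon/6$. Hence the pair is balanced, and Proposition 3.4 applies.

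Next suppose that (P) has a solution $X_l^\star=V_l^\star V_l^{\star T}$, where each $V_l^\star$ has $\rho$ columns. Let $z^\star$ be the corresponding point of $\mathcal D$. Since $|V_l^{\star T}v|\le1$ for every unit vector $v$, each branching has a grid point for which $z^\star$ satisfies (8). At any node where $\nu(z^\star)=0$, relations (10) and (11) give $\Psi(z,W)\ge-\tau$. Such a node is not pruned. The tree is finite, so the algorithm must reach Step 4.

By Lemma 4.2, the tree has $n^{O(\rho(1+M\ell/s))}$ nodes, which is (2). The domains $\mathcal D$ and $\mathcal W$ are given by linear matrix inequalities, and their inner and outer radii lie between $n^{-O(1)}$ and $n^{O(1)}$. On these domains $\varepsilon I\preceq S\preceq2I$ and $I\preceq W\preceq\omega I$, so $\Psi$ has computable subgradients of norm $n^{O(1)}$. The ellipsoid method for convex–concave problems [20] therefore finds a $\tau$-saddle point in $n^{O(1)}$ operations. ∎

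### C. Application to Optimal Beamforming

Suppose that the right-hand sides $\gamma_m\sigma_m^2$ and $t_m$ in (OBP) are positive. For each coupling constraint, multiply the largest spectral norm of its matrices by $P$ and divide by its right-hand side. Let $\kappa\ge1$ be the largest of these ratios.

*Corollary 4.3:* Suppose that (OBP) is feasible with one beam per user. Let $0<\theta\le1$, $M=L+k+1$, and $\delta=\theta/(4\kappa)$, and let $r$ satisfy (1). In $n^{O(1+M\ell^4/r)}$ expected operations, one can find covariances of rank at most $r+1$ that

- meet every SINR target;
- use total power at most $(1+\theta)P$;
- cause interference at most $(1+\theta)t_m$ for every $m$;
- violate each individual shaping constraint by at most $\theta P\|B_{lj}\|$.

*Proof:* Normalize the system in the variables $X_l/P$ and apply Theorem 2.1 with $\rho=1$. Each coupling constraint is then violated by at most a fraction $\theta/4$ of its right-hand side. Multiply the covariances by $(1-\theta/4)^{-1}$. This restores the SINR constraints. The other claims follow from $(1+\theta/4)/(1-\theta/4)\le1+\theta$ and the homogeneity of the individual constraints. ∎

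The accuracy $\theta$ enters the rank requirement and the exponent only through its logarithm. By comparison, the guarantee for plain Gaussian sampling needs a rank of order at least $\theta^{-2}$.

## V. Limits of Branch and Bound

Regard the real form of (P) as a QCQP in $x=(x_1,\dots,x_L)\in\mathbb R^N$. A *convex certificate* is a finite family of convex sets covering $\mathbb R^N$, none of which carries a finitely supported probability distribution that satisfies the constraints in expectation. Such a family proves that there is no rank-one solution. Any branch-and-bound method that covers $\mathbb R^N$ by convex cells, and discards each cell by a convex relaxation of $\{xx^T:x\text{ in the cell}\}$, produces one.

*Corollary 5.1:* Under the assumptions of Theorem 2.1, suppose that (P) has no $\delta$-solution with all ranks at most $r+1$. Then it has a convex certificate with $n^{O(1+M\ell^4/r)}$ sets.

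*Proof:* Run Algorithm 2 with $\rho=1$. Every leaf is pruned. For each leaf, take the intersection of the slabs $|v^Tx_l-a|^2\le\eta$ given by its guesses. The first two moments of a feasible distribution on this set would give a point with $\nu=0$, contradicting (10) and (11). Complete the cover by adding the half-spaces $v^Tx_l>1$ and $v^Tx_l<-1$ for every branching. The trace constraint excludes these. ∎

A stretched-exponential size is unavoidable, already when $r$ is a small constant multiple of $\sqrt M$.

*Theorem 5.2:* There are absolute constants $c,C'>0$ with the following property. For all positive integers $r$ and $M\ge C'r^2$, there is a normalized real system (P) with $M$ constraints, $L=1$, $d=0$, and $K\le M$, such that

a) it has no $(1/M)$-solution of rank at most $r$;

b) each of its convex certificates has at least $\exp(cM/r^{3/2})$ sets.

*Proof:* See Appendix G. ∎

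Theorem 5.2 concerns convex certificates only. It is not a lower bound for all algorithms.

## VI. Conclusion

We have given a tradeoff between rank and time below the square-root bound. If a normalized separable SDP has a rank-one solution, and $r$ satisfies (1), then a solution of rank $r+1$ and inverse-polynomial accuracy can be computed in time exponential in $M/r$, up to logarithmic factors. Only the coupling constraints are counted in $M$.

The result is asymptotic, and we make no claim of practical speed. It also does not give exact feasibility, since the exponent grows with $\log(1/\delta)$. For convex certificates, the best exponent lies between $M/r^{3/2}$ and $M/r$, up to logarithmic factors, and we have not closed this gap.

## Appendix

### A. Proof of Lemma 3.1

a) Write $W=\sum_kw_kw_k^T$. Then

$$\langle\Delta,\Delta\rangle=\sum_k(\Delta w_k)^TS^{-1}(\Delta w_k)$$

is jointly convex in $(\Delta,S)$ and nonincreasing in $S$. By (3), $G$ is concave and nondecreasing in $S$ in the semidefinite order. Hence $f$ is concave and nondecreasing in $S$.

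Let $Q$ be the positive definite operator on $\mathcal N$ that represents $\langle\cdot,\cdot\rangle$. It depends linearly on $W$. With $\mathcal A$ restricted to $\mathcal N$, we have $G=\mathcal AQ^{-1}\mathcal A^*$ and

$$f=\log\det(Q+\mathcal A^*\mathcal A/\varepsilon)-\log\det Q.$$

The second derivative in a direction $Q'$ is

$$\operatorname{tr}\big[(Q^{-1}Q')^2\big]-\operatorname{tr}\big[((Q+\mathcal A^*\mathcal A/\varepsilon)^{-1}Q')^2\big].$$

This is nonnegative, because $\operatorname{tr}(P_1Q'P_2Q')$ is nondecreasing in each of $P_1,P_2\succeq0$.

b) Since $S\preceq2I$ and $W\succeq I$, we have $\langle\Delta,\Delta\rangle\ge\|\Delta\|_F^2/2$. Also $|\mathcal A(\Delta)|^2\le MN\|\Delta\|_F^2$. Thus $0\preceq G\preceq2MN\,I$, and $f\le M\log(1+2MNn^8)\le10M\ell$.

c) Both sides of (6) are block diagonal. If (6) fails, there is a vector $w$ supported in one block such that

$$h:=\sum_iw^T\Delta_iS^{-1}\Delta_iw>2w^TSw.$$

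Scale it so that $w^TW^{-1}w=1$. Then $ww^T\preceq W$ and $|w|\ge1$.

Put $W'=W+ww^T/3$. The corresponding operator is $Q+Q'/3$, where $0\preceq Q'\preceq Q$. Since $(1+x/3)^{-1}\le1-x/4$ on $[0,1]$,

$$(Q+Q'/3)^{-1}\preceq Q^{-1}-\tfrac14Q^{-1}Q'Q^{-1}.$$

We have $(G+\varepsilon I)^{-1}=\sum_ic_ic_i^T$ and $\Delta_i=Q^{-1}\mathcal A^*c_i$. Concavity of $\log\det$ therefore gives

$$f(S,W')-f(S,W)\le\sum_ic_i^T\big(G(S,W')-G\big)c_i\le-h/4.$$

The total change of $f+W\bullet S$ is at most $-h/4+w^TSw/3$, which is less than $-w^TSw/6\le-\varepsilon/6$. ∎

### B. Proof of Lemma 3.2

*Truncation.* Let $\Pi$ be the spectral projector of $W$ for the eigenvalues at most $s/\varepsilon$. It is block diagonal and commutes with $W$. Condition (5) says that $\Sigma\preceq6sW^{-1}$, so

$$
\|(I-\Pi)S^{1/2}\|^2\le7\varepsilon,\qquad \|W^{1/2}\Pi S^{1/2}\|^2\le7s.\tag{12}
$$

Define

$$
U_1=S^{1/2}\Pi WS^{1/2},\qquad U_2=S^{-1/2}\Pi S^{1/2},\qquad \mathcal T(Z)=\Pi S^{1/2}ZS^{1/2}\Pi.
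$$

By (12) and $S\succeq\varepsilon I$, we have $\|U_1\|\le7s$ and $\|U_2\|\le1+\sqrt7<4$.

*Coupling constraints.* For $i\le M$, let $D_i=S^{-1/2}\Delta_iS^{-1/2}$. Condition (6) becomes $\sum_{i\le M}D_i^2\preceq2I$. Let $\widehat H_i$ be the symmetric part of $U_1D_iU_2$. Cyclicity of the trace gives

$$\widehat H_i\bullet Z=\langle\Delta_i,\mathcal T(Z)\rangle.\tag{13}$$

For $a\in\mathbb R^M$, put $c=\sum_ia_ic_i$ and $D=\sum_ia_iD_i$. Then

$$\|W^{1/2}S^{1/2}D\|_F^2=\langle\Delta(c),\Delta(c)\rangle=c^TGc\le|a|^2.$$

Factor $U_1$ as $(S^{1/2}\Pi W^{1/2})(W^{1/2}S^{1/2})$. By (12),

$$\Big\|\sum_ia_i\widehat H_i\Big\|_F^2\le112s|a|^2.\tag{14}$$

The square of the symmetric part of a matrix $F$ is at most $(FF^T+F^TF)/2$. Hence

$$\sum_i\widehat H_i^2\preceq2\|U_1\|^2\|U_2\|^2I=O(s^2)I.\tag{15}$$

*Individual constraints.* Consider the span of the matrices $S^{1/2}\Pi B_{lj}\Pi S^{1/2}$, with $B_{lj}$ placed in block $l$. It has a Frobenius-orthonormal basis $(E_k)$ in which each element is supported in one block, with at most $d$ elements per block. Thus $\sum_kE_k^2\preceq dI\preceq sI$.

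Let $\mathcal P$ be the orthogonal projection onto this span. Put $H_i=\widehat H_i-\mathcal P\widehat H_i$ for $i\le M$, and define

$$
\mathcal C(Z)=\sum_{i\le M}(H_i\bullet Z)D_i+\sum_k\big(\sqrt s\,E_k\bullet Z\big)\frac{E_k}{\sqrt s}.
$$

The second sum equals $\mathcal PZ$, and there are at most $M+Ld\le n$ terms in all.

Projection preserves (14). Also, by (14), the matrix with entries $\widehat H_i\bullet E_k$ has squared spectral norm at most $112s$. Therefore

$$\sum_i(\mathcal P\widehat H_i)^2\preceq112s\sum_kE_k^2\preceq112s^2I.$$

Together with (15) and $(F-F')^2\preceq2F^2+2F'^2$ for symmetric $F,F'$, these bounds give (7).

*Constraint values.* Put $Z'=Z-\mathcal PZ$ and $\xi_i=H_i\bullet Z=\widehat H_i\bullet Z'$ for $i\le M$. By construction, $\mathcal T(Z')\in\mathcal N$. We have

$$
S^{1/2}(Z-\mathcal C(Z))S^{1/2}=\big[S^{1/2}Z'S^{1/2}-\mathcal T(Z')\big]+\Big[\mathcal T(Z')-\sum_{i\le M}\xi_i\Delta_i\Big].
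$$

By (12), the first bracket has nuclear norm at most $2\sqrt{14\varepsilon N}\,\|Z\|_F$.

The second bracket lies in $\mathcal N$, so all individual functionals vanish on it. To evaluate the coupling functionals, let $y=\mathcal A(\mathcal T(Z'))$. Relations (4) and (13) give $c_i^Ty=\xi_i$. Hence $y=(G+\varepsilon I)c$ for $c=\sum_i\xi_ic_i$, and $\mathcal A$ maps the second bracket to $y-Gc=\varepsilon c$. Finally, $\varepsilon|c|^2\le|\xi|^2$ and (14) give

$$|\varepsilon c|\le\sqrt{112\varepsilon s}\,\|Z\|_F.$$

Since $N,s\le n$ and $\varepsilon=n^{-8}$, the two errors sum to at most $n^{-3}\|Z\|_F$. ∎

### C. Proof of Lemma 3.3

We use the matrix Gaussian series bound [21, Th. 4.1.1]. If $F$ is a $p_1\times p_2$ matrix that depends linearly on a standard Gaussian vector, then

$$
\mathbb E\|F\|\le\Big(2\log(p_1+p_2)\max\{\|\mathbb EFF^T\|,\|\mathbb EF^TF\|\}\Big)^{1/2}.\tag{16}
$$

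Replacing $H_i$ by $\Xi^{1/2}H_i\Xi^{1/2}$ changes only the constants in (7), so we may assume that $\Xi=I$.

We first decouple. If $g'$ is an independent copy of $g$, then

$$g^THg-g'^THg'=2u^THu',$$

where $u=(g+g')/\sqrt2$ and $u'=(g-g')/\sqrt2$ are independent standard Gaussian vectors. By Jensen's inequality,

$$
\mathbb E\|\mathcal C(I-Y)\|\le\frac2q\,\mathbb E\Big\|\sum_i\operatorname{tr}(\Gamma'^TH_i\Gamma)D_i\Big\|,\tag{17}
$$

where $\Gamma,\Gamma'$ are independent $N\times q$ standard Gaussian matrices.

Let $F$ be the matrix whose $i$th column is $\operatorname{vec}(H_i\Gamma)$. Conditionally on $\Gamma$, the expected square of the matrix sum in (17) is

$$\sum_{i,j}(F^TF)_{ij}D_iD_j\preceq\|F\|^2\sum_iD_i^2\preceq3\|F\|^2I.$$

By (16), the right side of (17) is $O(\sqrt\ell/q)\,\mathbb E\|F\|$.

The matrix $F$ is itself linear in $\Gamma$, and (7) gives

$$
\mathbb EF^TF=q\,[H_i\bullet H_j]_{ij}\preceq O(qs)I,\qquad \mathbb EFF^T=I_q\otimes\sum_iH_i^2\preceq O(s^2)I.
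$$

Since $s\le q$, a second application of (16) yields $\mathbb E\|F\|=O(\sqrt{\ell qs})$. The lemma follows. ∎

### D. Proof of Proposition 3.4

Since $\|Z_{j-1}\|\le1/2$, we have $0\preceq\Xi_j\preceq2I$. By Markov's inequality, each of the two acceptance tests fails with probability at most $1/4$. Each stage therefore needs at most two trials in expectation. The output is positive semidefinite, and its blocks have rank at most $\rho+Jq\le\rho+r$.

Put $F_j=\Xi_j-Y_j$. Then

$$I+Z_{j-1}=\tfrac12Y_j+\tfrac12(I+Z_j)+\tfrac12\big(F_j-\mathcal C(F_j)\big).$$

Iterating this identity gives

$$
I=\sum_{j=1}^J2^{-j}Y_j+2^{-J}(I+Z_J)+\sum_{j=1}^J2^{-j}\big(F_j-\mathcal C(F_j)\big).
$$

Multiply on both sides by $S^{1/2}$ and apply any constraint functional. Since $\operatorname{tr}S\le2$, the middle term contributes at most $3\cdot2^{-J}\le\delta/4$ in absolute value. Since $\|F_j\|_F\le10N$, Lemma 3.2 bounds the last contribution by $10Nn^{-3}$. Replacing $\Sigma$ by $S$ contributes at most $\varepsilon N$. The total violation is thus at most

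$$\eta+\varepsilon N+10Nn^{-3}+\delta/4\le\delta.$$

∎

### E. Proof of Lemma 4.1

a) By (11),

$$\Psi(z,W)\le\Psi(z,W_0)+\tau\le p+\tau.\tag{18}$$

If $p<-1$, this is less than $-1/2$.

For the remaining parts, note that $W\succeq W_0$ and $\Sigma'\succeq0$ imply

$$
s\log\det(I+W\Sigma'/s)\le s\log\det(I+W_0\Sigma'/s)+(W-W_0)\bullet\Sigma'.
$$

This follows from $\log\det(I+F+F')\le\log\det(I+F)+\operatorname{tr}F'$ for $F,F'\succeq0$. Also, the violation function of a child is at least that of its parent. Hence, if $z'$ attains the child's potential,

$$p'\le\Psi(z',W),\tag{19}$$

where $\Psi$ is the parent's function.

b) Relations (11), (18), and (19) give $p'\le p+2\tau$. At a reweighting step, $\lambda_{\max}(W_0\Sigma)\le3s$ and $\lambda_{\max}(W\Sigma)>6s$. So $W\preceq2W_0$ is false. All eigenvalues of $W_0^{-1}W$ are at least one, and one of them exceeds two.

c) Suppose that $p'\ge-1$. Applied to the child, (10) shows that $z'$ violates (8) by at most $\eta$. With $\Sigma'=\Sigma(z')$ and $t=v^TW_0^{-1}v$, we obtain

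$$v^T\Sigma'v\le2\eta=1/\omega\le t.$$

Put $E=W_0^{-1}+\Sigma/s$ and $E'=W_0^{-1}+\Sigma'/s$. Then $v^TEv\ge4t$ and $v^TE'v\le2t$. Thus one of the eigenvalues $\lambda_j$ of $E'^{-1}E$ is at least two, and

$$
\log\det\frac{E+E'}2-\frac{\log\det E+\log\det E'}2=\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\ge\frac12\log\frac98\ge\frac1{18}.
$$

Let $\bar z=(z+z')/2$. Its covariance is at least $(\Sigma+\Sigma')/2$. The second term of (9) equals $s\log\det(W_0^{-1}+\Sigma/s)$ plus a constant, and all the other terms are concave in $z$. Therefore

$$
\Psi(z,W)+\tau\ge\Psi(\bar z,W)\ge\tfrac12\Psi(z,W)+\tfrac12\Psi(z',W)+\frac s{18}.
$$

Combining this with (18) and (19) gives $p'\le p+3\tau-s/9$. ∎

### F. Proof of Lemma 4.2

The root potential is at most $10M\ell+2$. Consider an initial segment of a path with at most $n$ nodes. The error terms in Lemma 4.1 sum to at most $3\tau n\le1$ along it.

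Every node that branches has potential at least $-1$. If the segment contains $h$ such nodes, Lemma 4.1 gives

$$(h-1)s/9\le10M\ell+4.$$

The weights are nondecreasing along the path, and their determinants lie between $1$ and $\omega^N$. So there are at most $N\log_2\omega$ reweighting steps. Since $M,N\le2n/(C\ell^3)$, the two counts sum to less than $n-1$. Hence no path reaches $n$ nodes.

Finally, the first inequality in (18) and Lemma 3.1b) give

$$\varepsilon\operatorname{tr}(W-W_0)\le f(S,W_0)-f(S,W)+\tau\le10M\ell+\tau\le n.$$

Summing along the path yields $\operatorname{tr}W\le N+n^{10}\le\omega/2$. ∎

### G. Proof of Theorem 5.2

*The system.* Let $N=\lfloor c_0M/r\rfloor$, where $c_0>0$ is a small absolute constant. Taking $C'$ large in terms of $c_0$ ensures that $2r\le N\le M$ and that $M/N^2$ is as small as required. Let $G_2,\dots,G_M$ be independent standard Gaussian elements of the space of traceless symmetric $N\times N$ matrices. The standard estimates for this ensemble are $\mathbb E\|G_m\|=O(\sqrt N)$ and $\mathbb E\|G_m\|_1=\Omega(N^{3/2})$.

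We use the following deviation inequality [22, Th. 11.1.5]. If $\Gamma$ is a standard Gaussian matrix, $g$ is a standard Gaussian vector, and $\varphi$ is a norm with $\varphi\le b|\cdot|$, then for every bounded set $T$,

$$
\mathbb E\sup_{u\in T}|\varphi(\Gamma u)-\mathbb E\varphi(\Gamma u)|=O\Big(b\,\mathbb E\sup_{u\in T}|g^Tu|\Big).
$$

Apply it to the map $a\mapsto\sum_ma_mG_m$ on the unit sphere, first with the spectral norm ($b=1$) and then with the nuclear norm ($b=\sqrt N$). By Markov's inequality, with probability at least $0.8$,

$$
\Big\|\sum_ma_mG_m\Big\|=O(\sqrt M)|a|,\qquad \Big\|\sum_ma_mG_m\Big\|_1=\Omega(N^{3/2})|a|\qquad\text{for all }a.\tag{20}
$$

Apply it also to the transposed map with the Euclidean norm. Take for $T$ the traceless parts of the symmetric matrices of rank at most $r$ and unit Frobenius norm. These parts have squared norm at least $1-r/N\ge1/2$, and the Gaussian supremum is $O(\sqrt{rN})$. For small $c_0$, with probability at least $0.9$,

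$$
\sum_m(G_m\bullet X)^2=\Omega(M)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le r.\tag{21}
$$

Fix matrices satisfying (20) and (21). Let $A_m=G_m/(C_3\sqrt M)$, with $C_3$ chosen so that $\|A_m\|\le1$. The system is

$$\operatorname{tr}X=1,\qquad A_m\bullet X=0\quad(m=2,\dots,M).$$

*Part a).* If $\operatorname{rank}X\le r$ and $\operatorname{tr}X\ge1/2$, then $\|X\|_F\ge1/(2\sqrt r)$. By (21), some $|A_m\bullet X|$ is $\Omega(1/\sqrt{rM})$. This exceeds $1/M$ when $C'$ is large.

*Part b).* Consider a certificate with $t$ sets, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. One of the sets, say $\mathcal K$, contains $\sqrt{2/N}\,g$ with probability at least $1/t$.

The point $(1,0,\dots,0)$ is not in the convex hull of $\{\mathcal A(xx^T):x\in\mathcal K\}$. By separation, there is a nonzero vector $\mu$ such that $Q=\mu_1I+\sum_{m\ge2}\mu_mA_m$ satisfies

$$x^TQx\ge\mu_1=\operatorname{tr}Q/N\qquad\text{on the closure of }\mathcal K.\tag{22}$$

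We have $N|\mu_1|\le\|Q\|_1$, and hence $\|Q-\mu_1I\|_1\le2\|Q\|_1$. By (20), $Q\neq0$ and

$$\|Q\|_1/\|Q\|=\Omega(N^{3/2}/\sqrt M)=\Omega(M/r^{3/2}).\tag{23}$$

Let $u$ have the law of $g$ conditioned on $\sqrt{2/N}\,g\in\mathcal K$. Its relative entropy with respect to the standard Gaussian law is at most $\log t$. Write $Q=Q_+-Q_-$ for the decomposition into positive and negative parts. Let $u_-$ be the projection of $u$ onto the range of $Q_-$, and put $u_+=u-u_-$. Define

$$y=\mathbb E[u\mid u_-]=u_-+\mathbb E[u_+\mid u_-].$$

By convexity, $\sqrt{2/N}\,y$ lies in the closure of $\mathcal K$ almost surely.

A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian law. The chain rule for relative entropy therefore gives

$$\mathbb E\,y^TQ_+y\le2\|Q\|\log t.$$

For $\lambda>0$, the variational inequality for relative entropy gives

$$
-\lambda\,\mathbb E\,u^TQ_-u\le\log t+\log\mathbb Ee^{-\lambda g^TQ_-g}\le\log t-\lambda\operatorname{tr}Q_-+\lambda^2\operatorname{tr}Q_-^2.
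$$

Take $\lambda=1/(4\|Q\|)$. Since $y^TQ_-y=u^TQ_-u$,

$$\mathbb E\,y^TQ_-y\ge\tfrac34\operatorname{tr}Q_--4\|Q\|\log t.$$

Substituting both estimates into (22) yields

$$0\le2\,\mathbb E\,y^TQy-\operatorname{tr}Q\le12\|Q\|\log t-\tfrac12\|Q\|_1.$$

By (23), $\log t=\Omega(M/r^{3/2})$. ∎
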